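# Preventing Strategic Behaviors under Unknown Priceable Utilities: Near-Optimal Dimension-Free Rates for Collaborative Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning, a party can steer predictions by misreporting her embeddings. Xing, Zheng and Wu proposed to deter this without money by testing the distribution of the uploads. We determine, up to a factor $O(\log T)$, how well any mechanism can deter it over $T$ rounds when the server does not know the utilities.

We consider bounded utilities with two properties: some bounded posted price on predictions would make truth-telling optimal, and the server's penalty is no better than honest service. The first property follows from ex-ante Pareto efficiency with private values. The error of a mechanism is the per-round gain from deviating plus the fraction of altered predictions. Suppose that a party can induce at most $K\ge2$ predictions in a round, and that her embedding shares at most $J$ nats of order-two Rényi information with the other embeddings and the label. For a known data distribution, the minimax error is

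$$\widetilde\Theta\left(\min\left\{1,\ \sqrt{Ke^{J}/T}+(J/T)^{1/4}\right\}\right).$$

The embedding dimension does not appear, and correlation lowers the worst-case exponent from $1/2$ to $1/4$. The upper bound makes truth-telling an approximate equilibrium against adaptive strategies. The lower bound holds even if the party may declare her utility. For independent embeddings, training samples replace knowledge of the distribution, and the mechanism is near-optimal on every instance.

## CCS CONCEPTS

• **Theory of computation → Algorithmic game theory and mechanism design**.

## KEYWORDS

Collaborative Inference; Mechanism Design without Money; Minimax Rates; Vertical Federated Learning

## 1 INTRODUCTION

In vertical federated learning (VFL), several parties hold different features of the same user. Each uploads an embedding, and a server combines the embeddings into a prediction. Xing, Zheng and Wu [20] observed that a party who cares about the prediction has a reason to lie. Their mechanism compares her uploads with her training embeddings and deactivates her when a two-sample test rejects. For independent embeddings and an ex-ante Pareto efficient predictor, they argue that truth-telling approaches a Bayesian Nash equilibrium (BNE). That guarantee is asymptotic, concerns strategies that use the same rule in every round, and uses a penalty chosen with knowledge of the utilities.

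Three features of VFL make it unclear whether any such mechanism can work at a realistic horizon. First, an embedding has exponentially many possible values. Second, it describes a user rather than the party's preferences, so the server does not know what the party wants. Third, the embeddings describe the same user and are therefore correlated.

The standard tools do not handle these features together. Quotas need no knowledge of utilities, but their error bounds grow with the number of possible embeddings. Artificial currencies avoid that growth, but are computed from the utilities.

In this work, we find the minimax error with all three features present. We call a utility *priceable* if some bounded price on the prediction would make truth-telling optimal. The price may depend on the other embeddings and the label, which we call the party's *context*. The server neither knows this price nor charges it. It only has to ensure that, for every possible price, the party's total bill is about that of an honest party.

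Two tests achieve this. The *replay test* feeds the party's past uploads through the predictor in every context and compares the results with those for training embeddings. The *score test* checks that her uploads predict her actual contexts as well as honest embeddings do. A lie of size $\alpha$ about the context can earn $\alpha$ per round while costing only $\alpha^2$ in score. This is the source of the exponent $1/4$, and no mechanism avoids it in the worst case.

Our contributions concern bounded utilities for which the penalty is no better than honest service:

- We give a mechanism with error $\widetilde O(\sqrt{Ke^J/T}+(J/T)^{1/4})$ for all priceable utilities at once, given the conditional law of the context. We also bound the effect of an inexact model of that law (Theorem 5.4).
- We prove a lower bound for all mechanisms that matches within a factor $O(\log T)$, for every $K\ge 2$, $J$ and $T$ (Theorems 4.1 and 6.1).
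- When the embedding is independent of its context, the mechanism needs only samples. On every such instance, its error is within a constant factor of optimal, plus $O(\sqrt{\log T/T})$ (Theorem 6.2).
- We show that two hypotheses cannot simply be dropped. If prices may depend on the upload itself, the necessary horizon can be exponential in the dimension. Under correlation, samples cannot in general replace the model (Theorem 6.3).

## 2 RELATED WORK

Linking decisions through quotas is due to Jackson and Sonnenschein [13], and was related to implementation with transfers by Matsushima, Miyazaki and Yagi [15]. Ball and Kattwinkel [2] give optimal finite-horizon guarantees for quotas. Their results concern exact equilibria, and their bounds grow with the number of types. Our upper bound concerns approximate equilibria and has no such dependence. Quotas also arise as robust rules against unknown preferences [3, 9], and Escobar and Toikka [8] test reports of Markovian types.

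Gorokh, Banerjee and Iyer [10] replace known payments by an artificial currency. Blanchard and Jaillet [4] study optimal rates for repeated allocation. Csóka [7] and Lin et al. [14] track externalities computed from known or declared preferences. In these works the quantity to be monitored is available to the designer. Our question is what it costs when it is not.

Several of our tools are borrowed. Using correlation to discipline reports goes back to Crémer and McLean [6], and the score test is a money-free use of scoring rules as in Miller et al. [16]. Theorem 5.2 uses the payments of Groves [11] and an envelope construction in the style of Rochet [18]. Theorem 5.3 is a soft-covering calculation [12]. We use the standard passage from log-likelihood to Hellinger distance [19] and the random-sign mixtures of distribution testing [17]. Bun, Desai and Ferreira Pinto [5] study testing against a class of distinguishers. There the samples are i.i.d., while here a strategic party chooses them. To our knowledge, the minimax rate above, including its exponent $1/4$, is new.

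## 3 PRELIMINARIES

There are $M$ parties and $T\ge2$ rounds. Each round independently draws a profile $(t_1,\dots,t_M,y)$ from a law $f$. Here $t_i$ is party $i$'s embedding, and $y$ collects the label, if one is observed after the round, and the server's independent coins. All sets are finite, as they are for floating-point embeddings.

Fix one party and drop her index. Her embedding is $t\in\mathcal T$, with every value having positive probability, and her **context** is $z=(t_{-i},y)$. Let $f_t$ be the law of $z$ given $t$, and let $\mu$ be the law of $z$. If she uploads $r$, the server prediction function returns $h(r,z)\in\mathcal A$. It may use the coins but not the label. Our two parameters are

$$K=\max_z|h(\mathcal T,z)|,\qquad J=\log\sum_{z:\,\mu(z)>0}\frac{\mathbb E_t[f_t(z)^2]}{\mu(z)}.$$

Thus $J$ is the order-two Rényi divergence of the law of $(t,z)$ from the product of its marginals. It vanishes exactly under independence. If the embeddings are conditionally independent given a binary label, then $J\le\log 2$ in every dimension.

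The party's utility is $u(a;t,z)\in[-1,1]$. She has **private values** if it does not depend on $z$. The server also has a penalty outcome $\bot$, such as suspending the service or predicting from random embeddings. Adapting the term from [20], we call $u$ **feasible** if

$$\mathbb E\,u(\bot;t,z)\le U^*:=\mathbb E\,u(h(t,z);t,z).$$

Superscripts denote rounds. A strategy may use the current embedding, private randomness, all past rounds and, unless stated otherwise, the server's training data. The party does not see her current context before uploading.

A mechanism chooses an outcome in each round and makes no payments. It sees neither $u$ nor the party's true embeddings. In our lower bounds it may see every context and exchange arbitrary messages with the party. It may also know $f$, except in Theorem 6.3(2).

**Definition 3.1.** *A mechanism is $(\varepsilon,\delta)$-truthful for a family $\mathcal U$ if every $u\in\mathcal U$ has a strategy $\sigma_u$ such that, when the other parties are honest:*

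1. *no strategy exceeds the expected per-round utility of $\sigma_u$ by more than $\varepsilon$;*
2. *under $\sigma_u$, the expected fraction of rounds whose outcome differs from $h(t^s,z^s)$ is at most $\delta$.*

*Its **error** is the infimum of $\varepsilon+\delta$ over such pairs.*

In our upper bound, $\sigma_u$ is truth-telling for every party. Truth-telling is then an $\varepsilon$-BNE, whatever the parties believe about each other's utilities.

## 4 CLICK PREDICTION GAME

We begin with a game that shows what correlation allows. Fix $c\in(0,1/2]$ and integers $m\ge4$ and $N\ge1$, and put $\alpha=2\pi/m$.

There are $N$ item categories. The party's embedding is $t=(\theta_j,b_j)_{j\le N}$, with independent uniform angles $\theta_j\in\{0,\alpha,\dots,(m-1)\alpha\}$ and signs $b_j\in\{\pm1\}$. A second party holds the current category $j$, which is uniform and independent of $t$. The click label $y\in\{\pm1\}$ satisfies

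$$\mathbb E[y\mid t,j]=c\cos\theta_j .$$

The context is $z=(j,y)$. The prediction is $h(t,z)=b_j\operatorname{sgn}(\sin\theta_j)$, where $\operatorname{sgn}0=1$. Hence $K=2$ and $J=\log(1+c^2/2)$.

The party has a private stake $g_j\in\{\pm1\}$ in correct predictions for each category:

$$u_g(a;t,z)=g_j\,a\,y,\qquad u_g(\bot;t,z)=-1.$$

Her *rotation strategy* keeps the signs $b_j$ and uploads the angles $\theta_j'=\theta_j+\alpha b_jg_j$ modulo $2\pi$.

**Theorem 4.1.**

1. *For every $g$, the rotated uploads are i.i.d. from the honest distribution. They raise the party's unpenalized per-round utility by at least $(c/2)\sin\alpha$.*
2. *If $T\ge50$ and $c^2\ge1/(16T\log T)$, there are $m$ and $N$ for which every mechanism has error at least*
$$\frac1{120}\left(\frac{c^2}{T\log T}\right)^{1/4}$$
*for the family $\{u_g\}$.*

By the first part, a test of the uploads alone cannot see this manipulation at any horizon. By the second, using the contexts as well does not restore the rate $T^{-1/2}$. The dimension of the game grows polynomially with $T$, so the theorem limits guarantees that are uniform in the dimension.

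The game can also be written with private values. Give the second party the embedding $(j,y)$, and let the prediction be the triple $(a,j,y)$. Then $u_g$ depends only on the prediction. Give the second party utility $(\chi-u_g)/2$, where $\chi$ indicates that the prediction contains her embedding. The predictor maximizes $u_1+2u_2=\chi$, so it is ex-ante Pareto efficient. The lower bound persists for mechanisms that receive only true embeddings from the second party.

All proofs are in Appendix A.

## 5 METHODOLOGY

We first identify what must be monitored, and then give the mechanism.

### 5.1 Theoretical Basis

Let $\Pi\subseteq[-1,1]^{\mathcal A}$ be a nonempty closed set of price lists with $\Pi=-\Pi$. The default is $\Pi_{\rm all}=[-1,1]^{\mathcal A}$. For scalar predictions $\mathcal A\subset[0,1]$, we also use the subset $\Pi_{\rm Lip}$ of 1-Lipschitz lists. A **price** is a function $\pi(a,z)$ with $\pi(\cdot,z)\in\Pi$ for every $z$. Its dependence on $z$ is unrestricted.

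**Definition 5.1.** *A utility $u$ is **priceable** if there is a price $\pi$ such that, for every $t$, the upload $r=t$ maximizes*

$$\mathbb E_{z\sim f_t}\big[u(h(r,z);t,z)-\pi(h(r,z),z)\big].$$

*It is **admissible** if it is priceable and feasible.*

As in [20], $h$ is ex-ante Pareto efficient if no randomized prediction function raises one party's expected utility without lowering another's.

**Theorem 5.2.** *A utility is priceable for $\Pi_{\rm all}$ in each of the following cases.*

1. *It depends only on $(a,z)$.*
2. *For some real function $p$, the prediction $h(t,z)$ maximizes $u(a;t,z)-p(a,z)$ over $a\in h(\mathcal T,z)$ whenever $(t,z)$ has positive probability.*
3. *All parties have private values and $h$ is ex-ante Pareto efficient.*

*In each case, a utility that is 1-Lipschitz in a scalar prediction is priceable for $\Pi_{\rm Lip}$. If $J=0$ and $\bot$ serves the prediction for an independent honest profile, every priceable private-value utility is feasible.*

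Case 1 includes the exposure and click utilities used in the experiments of [20], for any predictor. Case 2 is ex-post implementability with transfers. Case 3, together with the last sentence, covers the independent Pareto-efficient model of [20].

Monitoring all prices at once has a statistical cost. For $x\in\mathbb R^{\mathcal A}$ put $\|x\|_\Pi=\max_{p\in\Pi}\langle p,x\rangle$, and let $\mathbf 1_a$ be the coordinate vector of $a$. For independent honest embeddings $t^s,\tilde t^s$, define

$$\rho_T=\frac1T\,\mathbb E\sum_z\Big\|\sum_{s\le T}\big(f_{t^s}(z)\mathbf 1_{h(t^s,z)}-f_{\tilde t^s}(z)\mathbf 1_{h(\tilde t^s,z)}\big)\Big\|_\Pi .$$

**Theorem 5.3.** *For every $\Pi$, $\rho_T\le\sqrt{2Ke^J/T}$. For $\Pi_{\rm Lip}$, $\rho_T\le2\sqrt{2e^J/T}$, whatever the value of $K$.*

### 5.2 Score-and-Replay Penalty Mechanism

For each party, the server has a model $q_r$ of the law of the context given embedding $r$, and a reference law $\nu$ on contexts. Define the score and the model error by

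$$\ell(r,z)=\log\frac{q_r(z)}{\nu(z)},\qquad \kappa=\mathbb E_t\,\mathrm{KL}(f_t\,\|\,q_t),$$

with $\ell=-\infty$ where $q_r(z)=0$. The server also has a number $\bar J<\infty$ such that, on honest data,

$$\mathbb E e^{\ell(t,z)}\cdot\mathbb E e^{-\ell(t,z)}\le e^{\bar J}.\tag{1}$$

The exact model, $q_t=f_t$ and $\nu=\mu$, has $\kappa=0$. It allows $\bar J=J$, since the first factor is $e^J$ and the second is at most 1.

The server holds three independent batches of $T$ honest profiles, not used to train $h$ or $q$. Let $(\tilde t^s,\tilde z^s)$ be the first batch and $r^s$ the uploads. The score and replay statistics are

$$S_n=\sum_{s\le n}\big(\ell(\tilde t^s,\tilde z^s)-\ell(r^s,z^s)\big),$$

$$D_n=\sum_z\Big\|\sum_{s\le n}\big(q_{r^s}(z)\mathbf 1_{h(r^s,z)}-q_{\tilde t^s}(z)\mathbf 1_{h(\tilde t^s,z)}\big)\Big\|_\Pi .$$

Let $D^\circ$ be the value of $D_T$ computed between the second and third batches.

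> **Algorithm 1: Score-and-Replay Penalty Mechanism**
>
> 1. Put $L=\log(3MT)$. For each party set
> $$b_S=\max\Big\{2(1+\bar J)L,\ \sqrt{8\bar J(1+\bar J)TL}\Big\},\qquad b_D=D^\circ+4\sqrt{TL}.$$
> 2. In round $n$, serve the prediction for the uploaded embeddings, observe $y$, and update every party's statistics.
> 3. If some party has $S_n>b_S$ or $D_n>b_D$, raise an alarm and serve $\bot$ in all later rounds.

The penalty is common to all parties because, under correlation, one party's lie can fail another party's score test.

**Theorem 5.4.** *If all parties are truthful, Algorithm 1 raises an alarm with probability at most $1/T$. Fix a party with an admissible utility, suppose the others are truthful, and put*

$$\varepsilon=\rho_T+C\left(\sqrt{\frac LT}+\left(\frac{\bar J(1+\bar J)L}{T}\right)^{1/4}+\sqrt\kappa\right),\tag{2}$$

*where $C$ is an absolute constant.*

1. *No adaptive strategy exceeds the expected per-round utility of truth-telling by more than $\varepsilon$.*
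2. *Suppose $\gamma:=U^*-\mathbb E u(\bot;t,z)>0$. Take any loss $\lambda(a,z)\in[-1,1]$ whose restriction to $\mathcal A$ is a price. Under every strategy that she weakly prefers to truth-telling, the expected average loss is within $\varepsilon(1+2/\gamma)$ of $\mathbb E\lambda(h(t,z),z)$.*
3. *If $J=0$, no model is needed. Omit her score test, and let every $q_r$ be the empirical law of $T$ further honest contexts. Keep these contexts and the test statistics hidden from her. Then the same conclusions hold with $\varepsilon=\rho_T+C\sqrt{L/T}$.*

In the independent Pareto-efficient model of [20], the error is therefore $O(\sqrt{(K+\log(MT))/T})$. This uses $O(T)$ training samples and no knowledge of the utilities. The penalty can be drawn from the same samples, as shown at the end of Appendix A.4.

Part 2 shows that an exact best response also nearly preserves accuracy when the penalty is costly. The statistic in part 3 takes $O(T)$ evaluations of $h$ per round. For a general model, $D_n$ sums over all contexts, and we make no claim about running time.

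## 6 OPTIMALITY

### 6.1 Matching Lower Bounds

In this section one party is strategic. Let $R(T,K,J)$ be the supremum, over instances $(f,h)$ with parameters at most $K$ and $J$, of the best error for the family of all utilities admissible for $\Pi_{\rm all}$.

**Theorem 6.1.** *There are absolute constants $c_1,C_1>0$ such that, for all $T\ge2$, $K\ge2$ and $J\ge0$,*

$$R(T,K,J)\ge c_1\min\left\{1,\ \sqrt{\frac{Ke^J}T}+\left(\frac{\min\{J,1\}}{T\log T}\right)^{1/4}\right\},$$

$$R(T,K,J)\le C_1\min\left\{1,\ \sqrt{\frac{Ke^J+\log T}T}+\left(\frac{J(1+J)\log T}T\right)^{1/4}\right\}.$$

*The two bounds differ by a factor $O(\log T)$.*

Up to logarithmic factors, a small error $\varepsilon$ thus takes $Ke^J/\varepsilon^2+J/\varepsilon^4$ rounds in the worst case. With unrestricted payments, correlation helps the designer [6, 16]. Here the worst-case horizon is exponential in the shared information.

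Under independence, the characterization holds instance by instance.

**Theorem 6.2.** *For every instance with $J=0$ and every $\Pi$, the best error for the admissible utilities lies between $\rho_T/8$ and $\rho_T+O(\sqrt{\log T/T})$.*

### 6.2 Role of the Assumptions

A price in Definition 5.1 depends on the upload only through the prediction. One might hope to allow any payment that makes truth-telling optimal, or to do without the model $q$. Neither is possible with a dimension-free guarantee.

**Theorem 6.3.**

1. *For every $T$ there is an instance with $K=2$, $J=0$ and embeddings of $O(\log T)$ bits, together with a family of feasible private-value utilities, for which every mechanism has error at least $1/40$. Yet each utility in the family is made truthful by a payment $p(r)\in\{0,1/2\}$.*
2. *For every $T$, $n$ and $\kappa\in(0,1]$, there is a family of laws with a common predictor, $K=2$ and $J\le\kappa$, all within model error $\kappa$ of one model $q$, with the following property. Suppose a mechanism knows only this family and $n$ honest samples, and is $(\varepsilon,\delta)$-truthful for the admissible utilities under every member. Then $\varepsilon+\delta\ge\sqrt\kappa/5$. The party's strategy may depend on the true law.*

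## 7 CONCLUSION

For admissible utilities and a known data distribution, the minimax error of collaborative inference without money is determined, up to a logarithmic factor, by the horizon, the number of available predictions, and the information an embedding shares with its context. Under independence, a two-sample test on replayed predictions is enough. Under correlation, a test involving the actual contexts is necessary, and the worst-case exponent is $1/4$. Our mechanism gives an approximate equilibrium. Whether an exact equilibrium can attain the same rate remains open.

## A PROOFS OF RESULTS

Every utility constructed for a lower bound has value $-1$ at $\bot$, and so is feasible.

### A.1 Proof for Theorem 4.1

All our lower bounds use one lemma. Let $u_g$ be a random member of $\mathcal U$, drawn independently of the data. A *disguise* produces $r^s$ from $g$, private randomness and $t^1,\dots,t^s$. Let $Q$ be the law of $(r^s,z^s)_{s\le T}$, averaged over $g$, and let $P$ be the honest law of this sequence. Put

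$$\Gamma=\frac1T\sum_{s\le T}\mathbb E\big[u_g(h(r^s,z^s);t^s,z^s)-u_g(h(t^s,z^s);t^s,z^s)\big].$$

**Lemma A.1.** *If $Q(E)\le B\,P(E)+\eta$ for every event $E$, then every $(\varepsilon,\delta)$-truthful mechanism satisfies*

$$\varepsilon+2(1+B)\delta+2\eta\ge\Gamma.$$

*Proof.* Fix $u_0\in\mathcal U$. For a sequence $x=(r^s,z^s)_s$, run $\sigma_{u_0}$ as if the $r^s$ were the true embeddings, with contexts $z^s$. Let $F(x)\in[0,1]$ be the expected fraction of outcomes that differ from $h(r^s,z^s)$. Then $\mathbb E_PF\le\delta$, so

$$\mathbb E_QF=\int_0^1Q(F>w)\,dw\le B\delta+\eta.$$

A party with utility $u_g$ can run $\sigma_{u_0}$ on her disguised embeddings. Each altered outcome changes her utility by at most 2. On average over $g$, she therefore earns at least $\mathbb EU_g^*+\Gamma-2(B\delta+\eta)$ per round. Her strategy $\sigma_{u_g}$ earns at most $U_g^*+2\delta$. The difference is at most $\varepsilon$. □

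*Proof of Theorem 4.1.* For fixed $g$, rotation is a bijection of $\mathcal T$, so the uploads are i.i.d. uniform. Honest utility is zero because $b_j$ is independent of $(\theta_j,y,j)$. Moreover,

$$\cos\theta_j=\cos\theta_j'\cos\alpha+b_jg_j\sin\theta_j'\sin\alpha.\tag{3}$$

Multiply by $c\,g_jb_j\operatorname{sgn}(\sin\theta'_j)$ and take expectations. The first term vanishes because $b_j$ is independent of $\theta_j'$. The gain is therefore

$$\Gamma=c\sin\alpha\;\mathbb E|\sin\theta'_j|\ge c\sin\alpha\;\mathbb E\sin^2\theta_j'=\tfrac c2\sin\alpha .$$

This proves part 1.

For part 2, put $\alpha_0=(16c^2T\log T)^{-1/4}\le1$, $m=\lceil2\pi/\alpha_0\rceil$ and $N=T^4$. Then $0.86\alpha_0\le\alpha\le\alpha_0$ and $\sin\alpha\ge\alpha_0/2$. Hence

$$\Gamma\ge\frac18\left(\frac{c^2}{T\log T}\right)^{1/4}\ge\frac1{16\sqrt{T\log T}}.\tag{4}$$

Draw $g$ uniformly. It is independent of the uploads and categories, since their law is the same for every $g$. Condition on the uploads and on distinct categories $j^1,\dots,j^T$. The signs $g_{j^s}$ are then independent. By (3), the labels are independent with means $c\cos\theta'\cos\alpha$, where $\theta'$ is the round's uploaded angle for its category.

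Thus $Q$ agrees, on sequences with distinct categories, with the product law $Q_0$ defined by

$$\frac{dQ_0}{dP}=\prod_{s\le T}(1+\Delta_s),\qquad \Delta_s=\frac{c\,y^s\cos\theta'\,(\cos\alpha-1)}{1+c\,y^s\cos\theta'}.$$

We have $|\Delta_s|\le\beta:=c\alpha^2$ and $T\beta^2\le1/(16\log T)\le1/2$. Since $\mathbb E_P\Delta_s=0$, we also have $\mathbb E_{Q_0}\Delta_s=\mathbb E_P\Delta_s^2\le\beta^2$. Hoeffding's inequality gives

$$Q_0\Big(\frac{dQ_0}{dP}>e\Big)\le Q_0\Big(\sum_s\Delta_s>1\Big)\le e^{-1/(8T\beta^2)}\le T^{-2}.$$

A category repeats with probability at most $T^2/N=T^{-2}$. So $Q(E)\le eP(E)+2T^{-2}$ for every $E$, and Lemma A.1 yields

$$\varepsilon+2(1+e)\delta+4T^{-2}\ge\Gamma.$$

For $T\ge50$, (4) implies $4T^{-2}\le\Gamma/2$. Hence $\varepsilon+\delta\ge\Gamma/15$, and (4) finishes the proof. □

### A.2 Proof for Theorem 5.2

Case 1 is case 2 with $p=u$.

In case 3, the expected utility profiles of randomized prediction functions form a polytope. Every Pareto-optimal point of a polytope maximizes a weighted sum with strictly positive weights $w_j$ [1]. Hence $h$ maximizes $\sum_jw_ju_j(a;t_j)$ at every profile of positive probability. For party $i$, this is case 2 with

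$$p(a,z)=-\sum_{j\ne i}(w_j/w_i)\,u_j(a;t_j).$$

In case 2 it remains to bound the price. For $\mu(z)>0$ define

$$p'(a,z)=\max_{t:\,f_t(z)>0}\big[u(a;t,z)-u(h(t,z);t,z)+p(h(t,z),z)\big].$$

By hypothesis, $p'\le p$ on $h(\mathcal T,z)$. Equality holds at $a=h(t,z)$ whenever $f_t(z)>0$. For such $t$, the definition of $p'$ shows that $h(t,z)$ maximizes $u(\cdot;t,z)-p'(\cdot,z)$. Also,

$$|p'(a,z)-p'(a',z)|\le\max_t|u(a;t,z)-u(a';t,z)|.$$

So $p'(\cdot,z)$ has oscillation at most 2 and inherits the Lipschitz property. Subtracting the midpoint of its range gives the required price.

Finally, let $J=0$ and let $(t',z')$ be an independent honest profile. The triples $(t',z',t)$ and $(t',z,t)$ have the same law. Averaging Definition 5.1 over $r=t'$ gives

$$\mathbb Eu(h(t',z');t)-U^*\le\mathbb E\pi(h(t',z),z)-\mathbb E\pi(h(t,z),z)=0.\qquad\square$$

### A.3 Proof for Theorem 5.3

For $B\subseteq\mathcal A$, let $X(B,z)$ be the sum of the coordinates in $B$ of the vector inside the norm defining $\rho_T$. It is a sum of $T$ independent centered terms, so

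$$\mathbb E|X(B,z)|\le\sqrt{2T\,\mathbb E_t\big[f_t(z)^2\,\mathbb 1\{h(t,z)\in B\}\big]}.$$

Put $w(z)=\sqrt{\mathbb E_tf_t(z)^2}$. By Cauchy–Schwarz, $\sum_zw(z)\le e^{J/2}$.

We have $\|x\|_\Pi\le\|x\|_1$, and at most $K$ coordinates are nonzero for each $z$. Cauchy–Schwarz over these coordinates gives

$$T\rho_T\le\sum_z\sqrt{2TK}\,w(z)\le\sqrt{2TKe^J}.$$

A list in $\Pi_{\rm Lip}$ extends to a 1-Lipschitz map $p:[0,1]\to[-1,1]$. Writing $p(a)=p(0)+\int_0^ap'(\theta)\,d\theta$ shows that

$$\|x\|_{\Pi_{\rm Lip}}\le\Big|\sum_ax_a\Big|+\int_0^1\Big|\sum_{a>\theta}x_a\Big|\,d\theta .$$

Each of the two terms contributes at most $\sqrt{2Te^J}$ to $T\rho_T$. □

### A.4 Proof for Theorem 5.4

For a price $\pi$, put $\bar\pi(r)=\sum_zq_r(z)\pi(h(r,z),z)\in[-1,1]$. Then

$$D_n=\max_\pi\sum_{s\le n}\big(\bar\pi(r^s)-\bar\pi(\tilde t^s)\big).$$

**Step 1: honest scores.** An honest increment $X$ of $S_n$ is symmetric, and $\mathbb Ee^X\le e^{\bar J}$ by (1). Put $\xi_0=1/(1+\bar J)$ and $v=\bar J(1+\bar J)$. Jensen's inequality gives

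$$\mathbb E\cosh(\xi_0X)=\mathbb Ee^{\xi_0X}\le e^{\xi_0\bar J}\le1+2\xi_0\bar J.$$

For $0\le w\le1$ we have $\cosh(wx)-1\le w^2(\cosh x-1)$. It follows that $\mathbb Ee^{\xi X}\le e^{2\xi^2v}$ for $0\le\xi\le\xi_0$.

Take $\xi=2L/b_S$. Then $\xi\le\xi_0$ and $2\xi^2vT\le L$. Doob's inequality gives, for honest uploads,

$$\Pr\big(\max_{n\le T}S_n>x\big)\le e^{L-\xi x}.$$

Evaluating at $b_S$, and integrating the tail, we obtain

$$\Pr\big(\max_nS_n>b_S\big)\le e^{-L},\qquad\mathbb E\max_{0\le n\le T}S_n\le\frac{L+1}\xi\le b_S.\tag{5}$$

**Step 2: honest replays.** For honest uploads, $D_n$ is a maximum of martingales and hence a submartingale. Changing one of the $2T$ embeddings changes $D_T$ by at most 2. McDiarmid's moment bound gives $\mathbb Ee^{w(D_T-\mathbb ED_T)}\le e^{w^2T}$ for all real $w$. By the inequalities of Doob and Markov, each of the events

$$\max_nD_n>\mathbb ED_T+2\sqrt{TL},\qquad D^\circ<\mathbb ED_T-2\sqrt{TL}$$

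has probability at most $e^{-L}$. Together with (5), an honest run raises an alarm with probability at most $3Me^{-L}=1/T$.

Pinsker's inequality gives $\mathbb E\|f_t-q_t\|_1\le\sqrt{2\kappa}$. Comparing $D^\circ$ with the definition of $\rho_T$, we get

$$\mathbb Eb_D\le T\rho_T+2T\sqrt{2\kappa}+4\sqrt{TL}.\tag{6}$$

**Step 3: the score test limits lies about the context.** Fix any strategy. Let $\tau$ be the round of the first alarm for any party, or $T$ if there is none. Then $S_{\tau-1}\le b_S$ and $D_{\tau-1}\le b_D$.

Let $\mathcal F_s$ contain the training batches, the party's randomness and the first $s$ rounds. The event $\{s\le\tau\}$ belongs to $\mathcal F_{s-1}$. Given $\mathcal F_{s-1}$ and $t^s$, the upload $r^s$ is fixed and $z^s\sim f_{t^s}$. Define

$$H_s=\sum_z\Big(\sqrt{f_{t^s}(z)}-\sqrt{q_{r^s}(z)}\Big)^2,\qquad Y_s=\log\frac{q_{r^s}(z^s)}{f_{t^s}(z^s)}.$$

The function $\psi(x)=2(e^{x/2}-1)$ satisfies $\psi(x)\ge\max\{x,-2\}$, and $\mathbb E[\psi(Y_s)\mid\mathcal F_{s-1},t^s]=-H_s$. Therefore

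$$\mathbb E\sum_{s\le\tau}H_s=-\mathbb E\sum_{s\le\tau}\psi(Y_s)\le2-\mathbb E\sum_{s<\tau}Y_s.$$

With $Z_s=\log\big(f_{t^s}(z^s)/q_{t^s}(z^s)\big)$, write

$$-Y_s=Z_s+\big[\ell(t^s,z^s)-\ell(\tilde t^s,\tilde z^s)\big]+\big[\ell(\tilde t^s,\tilde z^s)-\ell(r^s,z^s)\big].$$

Sum each of the three terms over $s<\tau$.

- The last sum is $S_{\tau-1}\le b_S$.
- The middle sum is at most the running maximum of a process with the law of the honest $S_n$. By (5), its expectation is at most $b_S$.
- We have $\mathbb E\sum_{s\le\tau}Z_s=\kappa\,\mathbb E\tau\le\kappa T$. Since $\mathbb Ee^{-Z_s}\le1$, Jensen's inequality gives $-\mathbb EZ_\tau\le\log\sum_s\mathbb Ee^{-Z_s}\le\log T$.

As $2+\log T\le b_S$, we conclude that $\mathbb E\sum_{s\le\tau}H_s\le3b_S+\kappa T$. Using $\|f_{t^s}-q_{r^s}\|_1\le2\sqrt{H_s}$ and Cauchy–Schwarz,

$$\mathbb E\sum_{s\le\tau}\|f_{t^s}-q_{r^s}\|_1\le2\sqrt{T(3b_S+\kappa T)}.\tag{7}$$

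**Step 4: the replay test limits every bill.** Fix a price $\pi$, and put $\phi_s(z)=\pi(h(r^s,z),z)-\pi(h(t^s,z),z)$. Then

$$\sum_zf_{t^s}(z)\phi_s(z)\le\bar\pi(r^s)-\bar\pi(t^s)+\|f_{t^s}-q_{r^s}\|_1+\|f_{t^s}-q_{t^s}\|_1.$$

The replay test gives $\sum_{s\le\tau}(\bar\pi(r^s)-\bar\pi(\tilde t^s))\le b_D+2$. The terms $\bar\pi(\tilde t^s)-\bar\pi(t^s)$ are independent and centered, with variance at most 2. By Doob's $L^2$ inequality, their largest partial sum has expectation at most $2\sqrt{2T}$. Hence

$$\mathbb E\sum_{s\le\tau}\big(\bar\pi(r^s)-\bar\pi(t^s)\big)\le\mathbb Eb_D+2+2\sqrt{2T}.\tag{8}$$

We may assume $L\le T$, since otherwise the remaining claims are trivial. Then $\sqrt{b_S/T}=O\big(\sqrt{L/T}+(vL/T)^{1/4}\big)$. Combining (6), (7), (8) and Pinsker's inequality, for a large enough $C$ in (2),

$$\mathbb E\sum_{s\le\tau}\phi_s(z^s)\le T\varepsilon-2.\tag{9}$$

**Step 5: incentives and accuracy.** Let $\pi$ be a price for $u$. In rounds $s\le\tau$, the conditional expected gain over the honest prediction is at most that of $\phi_s(z^s)$. In later rounds it is $-\gamma\le0$. By (9), total expected utility is at most

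$$TU^*+T\varepsilon-2-\gamma\,\mathbb E(T-\tau).$$

Truth-telling earns at least $TU^*-2$, because it triggers an alarm with probability at most $1/T$. This proves part 1.

A strategy that is weakly preferred to truth-telling must have $\mathbb E(T-\tau)\le T\varepsilon/\gamma$. Apply (9) to the prices $\pm\lambda$, and bound the change of loss in each penalized round by 2. This proves part 2.

**Step 6: independent embeddings.** Let $\hat\mu$ be the empirical law of the hidden contexts. Conditionally on $\hat\mu$, the false-alarm bound of Step 2 and inequality (8) hold unchanged. The statistic $D^\circ$ is linear in $\hat\mu$, so $\mathbb ED^\circ=T\rho_T$. Since $f_t=\mu$, it remains to bound

$$\mathbb E\sum_z(\mu-\hat\mu)(z)\sum_{s\le\tau}\phi_s(z).$$

Consider the run in which all alarms are ignored. It agrees with the real run through round $\tau$ and is independent of $\hat\mu$. Condition on this run. For each $n$, the function $\sum_{s\le n}\phi_s$ is fixed and takes values in $[-2T,2T]$. By Hoeffding's lemma, its integral against $\mu-\hat\mu$ is sub-Gaussian with variance proxy $4T$. The maximum over $n\le T$ has expectation at most $\sqrt{8T\log T}$. This gives (9) with $\varepsilon=\rho_T+C\sqrt{L/T}$, and Step 5 proves part 3. □

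In the setting of the last sentence of Theorem 5.2, the penalty can instead serve the prediction for a random profile of the first batch. Its value given that batch is an average of $T$ independent terms in $[-1,1]$ with mean at most $U^*$. Its expected excess over $U^*$ is at most $T^{-1/2}$, which is absorbed in $\varepsilon$ in part 1.

### A.5 Proof for Theorem 6.1

The upper bound follows from Theorems 5.3 and 5.4 with the exact model, testing only the strategic party.

For the first term of the lower bound, put $N=\lfloor e^J\rfloor$ and $K'=\lfloor K/2\rfloor$. Let $t=(j,k,b)$ be uniform on $[N]\times[K']\times\{\pm1\}$, with context $z=j$ and prediction $h(t,z)=(k,b)$. The shared information is $\log N\le J$. Call $(j,k)$ the *cell*. There are $G=NK'\ge Ke^J/6$ cells.

Put $m=\lceil T/G\rceil$. For each cell $x$, draw independent uniform signs $B_{x,1},B_{x,2},\dots$, and set

$$g_x=\operatorname{sgn}\sum_{n\le m}B_{x,n},\qquad u_g((k,b);t,z)=g_{(z,k)}\,b.$$

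This utility depends only on the prediction and the context, so it is admissible. Its honest value is zero.

On the $n$-th visit to cell $x$, the disguise keeps the cell and reports the sign $B_{x,n}$. The party can do this by sampling the signs conditionally on $g$. Averaged over $g$, the reported signs are independent and uniform, so $Q=P$.

Let $V$ be a sum of $m$ independent uniform signs. Hölder's inequality gives

$$\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\sqrt{m/3}.$$

Each of the first $m$ visits to a cell earns $\mathbb E|V|/m\ge1/\sqrt{3m}$ in expectation, and later visits earn zero. By Markov's inequality, round $s$ is one of the first $m$ visits to its cell with probability at least $1-(s-1)/(Gm)\ge1-(s-1)/T$. These probabilities average at least $1/2$. Since $m\le2\max\{1,T/G\}$,

$$\Gamma\ge\frac1{2\sqrt{3m}}\ge\frac1{12}\min\Big\{1,\sqrt{Ke^J/T}\Big\}.$$

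Lemma A.1 gives $\varepsilon+\delta\ge\Gamma/4$.

For the second term, apply Theorem 4.1 with $c^2=\min\{J,1/4\}$. That game has shared information at most $J$, and its utilities are admissible by Theorem 5.2. If $T<50$ or $c^2<1/(16T\log T)$, the second term is $O(T^{-1/2})$ and is already covered by the first. The maximum of the two lower bounds is at least half their sum.

Finally, if $e^J>T$, both bounds in the theorem are of constant order. Otherwise $J\le\log T$, and a termwise comparison gives the ratio $O(\log T)$. □

### A.6 Proof for Theorem 6.2

The upper bound is Theorem 5.4(3). For the lower bound, draw honest embeddings $g=(r^1,\dots,r^T)$ in advance. For each $z$, choose $\pi_g(\cdot,z)\in\Pi$ to maximize its inner product with

$$x_g(z)=\sum_{s\le T}\big(\mathbf 1_{h(r^s,z)}-\mathbb E_t\mathbf 1_{h(t,z)}\big).$$

The utility $u_g=\pi_g$ is admissible. The disguise reports $r^s$ in round $s$, and independence gives $Q=P$. Moreover,

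$$\Gamma=\frac1T\,\mathbb E\sum_z\mu(z)\|x_g(z)\|_\Pi\ge\frac{\rho_T}2,$$

by the triangle inequality applied to two independent copies of $x_g$. Lemma A.1 gives $\varepsilon+4\delta\ge\rho_T/2$. □

### A.7 Proof for Theorem 6.3

**Part 1.** Put $N=100T^2$ and $d=\lfloor144\log N\rfloor+1$. By Hoeffding's inequality and a union bound, there is a set $\mathcal T\subset\{\pm1\}^d$ of $N$ vectors with $|\langle t,r\rangle|\le d/6$ for all $t\ne r$. Let $t\in\mathcal T$ and $z\in[d]$ be independent and uniform, and let $h(t,z)=(z,t_z)$.

Match $\mathcal T$ into pairs uniformly at random, and choose a random *head* in each pair. Let $g(t)$ be the head of the pair containing $t$. Define

$$u_g((k,a);t)=a\,\big(t_k+2g(t)_k\big)/3.$$

The expected utility of uploading $r$ is $(\langle r,t\rangle+2\langle r,g(t)\rangle)/(3d)$.

- A head earns 1 from truth-telling and at most $1/6$ from any other upload.
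- A non-head earns at least $2/9$ from truth-telling. Uploading her head adds between $5/18$ and $7/18$, and every other upload earns at most $1/6$.

Charging $1/2$ for uploading a head therefore makes truth-telling optimal.

The disguise $r=g(t)$ has $\Gamma\ge5/36$. Under $Q$, the uploads are independent of the contexts, and their law is invariant under permutations of $\mathcal T$. They are all distinct with probability at most that under $P$. So every sequence with distinct uploads has $Q$-probability at most its $P$-probability. A repeat has $Q$-probability at most $T^2/N=1/100$. Lemma A.1 gives

$$\varepsilon+4\delta\ge\frac5{36}-\frac1{50}>\frac1{10}.$$

**Part 2.** Put $c=\sqrt\kappa$ and take $N\ge10(n+T)^2/c$. Let $t=(v,b)$ be uniform on $\{\pm1\}^N\times\{\pm1\}^N$. The context is $z=(j,y)$, with $j\in[N]$ uniform and independent of $t$, and $y\in\{\pm1\}$. The prediction is $h(t,z)=b_j$. For $g\in\{\pm1\}^N\cup\{0\}$, define the law $f^g$ and the admissible utility $u_g$ by

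$$\mathbb E[y\mid t,j]=c\,g_jv_j,\qquad u_g(a;t,z)=g_j\,a\,y.$$

Each law has $J\le\log(1+c^2)\le\kappa$. Its model error for the uniform model $q$ is at most $J$, by Jensen's inequality.

Draw $g$ uniformly from $\{\pm1\}^N$, and let the disguise swap $v$ and $b$. This raises the expected utility from 0 to $c$. If the $n+T$ categories in the training samples and inference rounds are distinct, averaging over $g$ makes all labels independent fair signs, independent of the embeddings. On that event, the joint law of the training samples and disguised rounds equals the honest law under $f^0$. The event fails with probability at most $c/10$.

The proof of Lemma A.1 now applies, with the training samples included in $x$ and with the party imitating the strategy prescribed for $(f^0,u_0)$. It gives $\varepsilon+4\delta+c/5\ge c$, and hence $\varepsilon+\delta\ge\sqrt\kappa/5$. □
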